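# Limits of Mean-Square Models for the Sign Algorithm With Worst-Case White Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The theory of Al-Naffouri and Sayed describes a long adaptive filter with white independent regressors by a single state. At a fixed normalized step size, it predicts an excess mean-square error (EMSE) that does not depend on the length $M$. This paper determines what remains of these conclusions without the Gaussian assumption on the error. We study the sign algorithm with Gaussian noise, a bounded unknown system, and iid white regressors of constant norm. The normalized step size is fixed outside a bounded exceptional set that can accumulate only at zero. We prove that the worst-case steady-state EMSE has order exactly $M$. We also prove that, for every $\varepsilon>0$ and suitable regressors, each continuously initialized model with at most $(1-\varepsilon)M$ states mispredicts the mean-square error by a factor of order at least $\sqrt M$, for some system and at some, possibly very late, time. This bound is sharp, since $M$ states allow exact prediction and a constant prediction is within a factor $O(\sqrt M)$. The regressors in the lower bounds are specially constructed and have no shift structure.**

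***Index Terms*—Adaptive filter, error nonlinearity, Gaussian assumption, lower bound, sign algorithm, state-space model, steady-state analysis.**

## I. INTRODUCTION

This paper asks how much of the mean-square theory of adaptive filters with error nonlinearities survives the removal of its Gaussian assumption. Al-Naffouri and Sayed obtained a state-space model for the learning curve [1, Th. 2] and a fixed-point equation for the EMSE [1, Cor. 2]. The regressors enter both results only through their covariance matrix. The key hypothesis, called AG, is that the *a priori* errors are Gaussian, and it is motivated by the length of the filter.

One would like to replace AG by conditions on the data, even at the cost of constant factors and a few more states. We show that independence, whiteness, and constant norm together do not permit this. The closest earlier work falls into four groups.

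a) *Small step sizes.* For a fixed length, the weight error is asymptotically Gaussian as the step size vanishes [2]. As [1] notes, exact Gaussianity for the sign algorithm was disputed in [3]. Constant-step stochastic gradient methods are also known to have a stationary bias [4]. These results do not determine the worst-case dependence on the length.

b) *Long filters.* For isotropic Gaussian data, finitely many statistics obey a closed differential equation over $O(M)$ iterations [5]. Gheissari and Jagannath [6] extend this limit to mixtures of product distributions, for smooth losses and delocalized initial vectors. They also show that a localized initial vector can change the limit. The discrepancy found here is unbounded, persists in steady state, and cannot be removed by tracking a few more statistics.

c) *Distribution-free bounds.* Energy arguments control the time-averaged absolute error of the sign algorithm without Gaussian assumptions [7], [8]. Our upper bound is an elementary variant of these arguments. The contribution lies in the matching lower bounds.

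d) *Vector balancing.* Without noise, the sign algorithm is the two-bin inner-product rule of Aru *et al.* [9]. Their Proposition 2.3 alternates two vectors with a short sum to produce rare long excursions in the plane. We use a similar geometric device to produce a systematic drift, which survives both noise and exact whiteness.

### A. Approach of This Paper

The starting point is a filter with two taps and three regressors that add up to zero. Its weight error is confined to a coset of a lattice. On some cosets, the error signs attached to the three regressors have a nonzero stationary mean, even though the noise is symmetric. Many such filters can therefore push one shared coefficient away from its optimum. This is a ratchet effect in the sense of [10].

The analysis uses three standard techniques: Poisson's equation for a Markov chain [11], order-preserving coupling [12], and the use of the Borsuk–Ulam theorem to bound continuous parametrizations [13]. The paper is organized as follows.

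1) Section II shows that the EMSE is always $O(M)$ (Theorem 1).

2) Section III analyzes the two-tap filter.

3) Section IV shows that the order $M$ is attained in steady state (Theorem 2). It is attained even when the error histogram is arbitrarily close to the predicted Gaussian (Corollary 1).

4) Section V derives the lower bound on the number of states (Theorem 3).

### B. Notation

Regressors $u_i$ are rows, and all other vectors are columns. We write $x\cdot y$ for the inner product and $\Delta$ for a one-step increment. Unless stated otherwise, the positive constants $c,C$ may depend on the fixed parameters $\eta,\sigma_v,\gamma,\varepsilon$, but not on $M$, the time, or the unknown system.

### C. Standard Facts

1) *Geometric ergodicity* [11, Th. 15.0.1]. Let $P$ be an irreducible aperiodic transition operator on a countable set. Suppose that $PV\le\lambda V+C$, where $\lambda<1$ and $V\ge1$ has finite sublevel sets. Then there is a unique stationary law $\pi$, and $\pi(V)<\infty$. Moreover, for some $C'$ and $\lambda'<1$ depending on the chain,
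$$\sup_{|f|\le V}|P^mf(x)-\pi(f)|\le C'(\lambda')^mV(x).$$

2) *Kronecker's theorem.* If the coordinates of $\nu$ in a basis of a full-rank lattice are rationally independent, then $\{t\nu:t>0\}$ is dense modulo that lattice.

3) *Borsuk–Ulam theorem.* A continuous map from the sphere $\mathbb S^n$ to $\mathbb R^n$ takes the same value at some pair $z,-z$.

## II. THE SIGN ALGORITHM WITH WHITE DATA

An unknown system, or *plant*, $w^o\in\mathbb R^M$ is observed through $d(i)=u_iw^o+v(i)$. The sign algorithm is
$$w_{i+1}=w_i+\mu u_i^T\operatorname{sign}[d(i)-u_iw_i],\qquad w_0=0. \tag{1}$$
We use the following conditions.

**AN:** The noise is iid Gaussian with zero mean and variance $\sigma_v^2>0$, and it is independent of the regressors.

**AW:** The regressors are iid with zero mean, $Eu_i^Tu_i=I$, and $\|u_i\|^2=M$.

Condition AW implies the independence assumption of [1]. The uncorrelatedness assumption AU of [1] also holds, because the squared nonlinearity equals one. Thus, AG is the only hypothesis dropped. We fix the normalized step size $\eta=\mu M$ and set $\kappa=\eta/\sigma_v$.

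### A. Error Measures

Let $e_a(i)=u_i(w^o-w_i)$ and $\zeta(i)=Ee_a^2(i)$. The mean-square error (MSE) is $\zeta(i)+\sigma_v^2$, and the steady-state EMSE is $\lim_i\zeta(i)$. Under AG, the model of [1] reduces to
$$\zeta(i+1)=\zeta(i)+\frac{\eta}{M}\left(\eta-\sqrt{\frac8\pi}\,\frac{\zeta(i)}{\sqrt{\zeta(i)+\sigma_v^2}}\right),\qquad \zeta(0)=\|w^o\|^2. \tag{2}$$
Its unique fixed point $\zeta_G$ does not depend on $M$.

Put $a_i=u_i^T/\sqrt M$ and $W_i=\sqrt M(w^o-w_i)/\eta$. Then $\|a_i\|=1$, $Ea_ia_i^T=I/M$, and (1) becomes
$$W_{i+1}=W_i-s_ia_i,\qquad s_i=\operatorname{sign}[a_i\cdot W_i+v(i)/\eta]. \tag{3}$$
In these variables, $e_a(i)=\eta\,a_i\cdot W_i$ and $\zeta(i)=\eta^2E\|W_i\|^2/M$. The condition $\|w^o\|\le\eta$ reads $\|W_0\|^2\le M$.

The conditional mean of $s_i$ is $\psi(a_i\cdot W_i)$, where $\psi(t)=\operatorname{erf}(\kappa t/\sqrt2)$. This function is odd, increasing, and $\kappa$-Lipschitz. By Markov's inequality,
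$$t\psi(t)=|t|-|t|\Pr(|v|>\eta|t|)\ge|t|-1/\kappa. \tag{4}$$

Replacing $a_i$ by $-a_i$ does not change the transition law of (3). In our constructions, an independent random sign is understood to multiply each regressor, so that its mean is zero. We omit this sign from the analysis.

### B. Energy Relation

Since $|a\cdot W|\le\|W\|$, whiteness gives $E_a|a\cdot W|\ge\|W\|/M$. With $K=1+2/\kappa$, it follows from (3) and (4) that
$$E[\Delta\|W\|^2\mid W]=1-2E_a[(a\cdot W)\psi(a\cdot W)]\le K-2\|W\|/M. \tag{5}$$

Let $L=(M^2+\|W\|^2)^{1/2}$ and $V(W)=\exp(L/(8M))$. Then $|\Delta L|\le1$, and concavity gives
$$E[\Delta L\mid W]\le\frac{K-2\|W\|/M}{2L}.$$
If $\|W\|\ge KM$, the right-hand side is at most $-1/(4M)$. Otherwise, it is at most $K/(2M)$, and $V\le C$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$E[V(W_{i+1})\mid W_i]\le\left(1-\frac1{64M^2}\right)V(W_i)+\frac C{M^2}. \tag{6}$$
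Iteration yields
$$EV(W_i)\le\left(1-\frac1{64M^2}\right)^iV(W_0)+C. \tag{7}$$

By truncating $V$ and letting $i\to\infty$, we also find that every stationary law satisfies $\pi(V)\le C$. These constants are uniform over the regressor laws and over $\kappa$ bounded away from zero. Since $\|W\|^2\le128M^2V(W)$, we have proved the following.

**Theorem 1 (Upper Bound):** *Under AN and AW, $\zeta(i)\le CM$ for all $i$ and all $\|w^o\|\le\eta$.*

## III. DYNAMICAL BEHAVIOR OF A TWO-TAP FILTER

Let $g_1,g_2,g_3\in\mathbb R^2$ be unit vectors with zero sum. They satisfy
$$g_k\cdot g_l=-\tfrac12\quad(k\ne l),\qquad \tfrac13\sum_kg_kg_k^T=\tfrac12I,$$
and they generate a lattice $\Lambda$. A *cell* is the recursion (3) with $a_i$ uniform on these three vectors. We denote its state by $y$ and its transition operator by $P$.

A cell started at $b$ stays in $b+\Lambda$. It is irreducible there because both signs always have positive probability. It is aperiodic because it has loops of lengths two and three. By (6) and Fact 1, it has a unique stationary law $\pi_b$ on this coset. Define its *current* as the stationary mean of the sign:
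$$J_\kappa(b)=\pi_b(G),\qquad G(y)=\frac13\sum_k\psi(g_k\cdot y). \tag{8}$$

The function $J=J_\kappa$ is $\Lambda$-periodic and bounded in modulus by one. By symmetry, it is odd and invariant under rotation through $2\pi/3$.

It is also jointly continuous in $(\kappa,b)$. Indeed, along a convergent sequence of parameters, the bound on $\pi(V)$ makes the stationary laws tight. Every limit is stationary on the limiting coset and is therefore identified by uniqueness.

### A. Evaluating the Current

Take $b^*=-g_3/3$, and first remove the noise. Represent $y$ by the triple $(6g_k\cdot y)_{k=1}^3$. On $b^*+\Lambda$, its entries are integers congruent to $1$ modulo $3$, so none vanishes. A step chooses an entry, of sign $s$ say, subtracts $6s$ from it, and adds $3s$ to the other two.

This rule commutes with permutations. The following five unordered triples form a closed communicating class.

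| State | Triple | Three equally likely successors | Stationary mass | Mean sign |
|---|---|---|---|---|
| A | $(1,1,-2)$ | B, B, C | $5/20$ | $1/3$ |
| B | $(-5,4,1)$ | A, C, D | $7/20$ | $1/3$ |
| C | $(-2,-2,4)$ | B, B, A | $4/20$ | $-1/3$ |
| D | $(7,-2,-5)$ | A, E, B | $3/20$ | $-1/3$ |
| E | $(4,4,-8)$ | D, D, A | $1/20$ | $1/3$ |

Every state of the coset leads to A. To see this, note that a step along $g_k$ strictly reduces $\|y\|$ whenever $|g_k\cdot y|>1/2$. After finitely many such steps, all entries lie in $\{1,-2\}$, and they sum to zero. The table therefore gives the only stationary law of the unordered triple. The noiseless current is
$$\frac{5+7-4-3+1}{60}=\frac1{10}.$$

As $\kappa\to\infty$, the laws $\pi_{b^*}$ are tight, and the transition probabilities converge to the noiseless ones. Hence $J_\kappa(b^*)\to1/10$. The Appendix shows that $J_\kappa(b^*)$ is real analytic in $\kappa>0$, so its zeros are isolated.

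**Lemma 1 (Nonzero Current):** *The set $\mathcal K=\{\kappa>0:J_\kappa(b^*)=0\}$ is bounded and has no accumulation point in $(0,\infty)$.*

The lower bounds use the following condition, which admits arbitrarily small step sizes.

**AS:** The ratio $\eta/\sigma_v$ does not belong to $\mathcal K$.

### B. Effect of a Bias

By Fact 1, the series $h=\sum_{m\ge0}(P^mG-J(b))$ converges absolutely on $b+\Lambda$. It solves
$$G+Ph-h=J(b). \tag{9}$$
We claim that
$$D_k(y):=1+h(y-g_k)-h(y)\in[0,3]. \tag{10}$$

To prove this, run the cell at the times of a unit-rate Poisson process. Write $y=b-\sum_kq_kg_k$ with $q\in\mathbb Z^3$, so that a step along $g_k$ adds its sign to $q_k$. Observe that
$$g_k\cdot y=g_k\cdot b-q_k+\tfrac12\sum_{l\ne k}q_l.$$

Consider two copies with $q\le q'$ entrywise. While $q_k=q_k'$, give their $k$th coordinates the same update times and the same noise. Since $g_k\cdot y\le g_k\cdot y'$, such an update preserves the order. While $q_k<q_k'$, use independent update times. The gap then changes by one at a time, so the order is again preserved. Consequently,
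$$\Psi(q):=\lim_{t\to\infty}\Big(E_q\sum_kq_k(t)-tJ(b)\Big)=\sum_kq_k+h(y)$$
is nondecreasing in each coordinate. Its unit increments are the numbers $D_k$. The three increments along any increasing path from $q$ to $q+(1,1,1)$ add up to $3$, which proves (10).

Subtract a constant so that $h$ vanishes at a shortest point $y_*$ of the coset. By (10), each lattice step changes $h$ by at most $2$. One can reach $y$ from $y_*$ in at most $(2/\sqrt3)\|y-y_*\|\le(4/\sqrt3)\|y\|$ steps. Thus, $|h(y)|\le5\|y\|$.

Now suppose that a bias $\theta$ is added inside the sign. The quantity $s+h(y-sg_k)-h(y)$ equals $D_k(y)$ if $s=1$ and $-D_k(y+g_k)$ if $s=-1$. By (9), its mean over $k$ and $s$ is $J(b)+R$, where
$$R=\frac13\sum_k\frac{D_k(y)+D_k(y+g_k)}2\,\big[\psi(g_k\cdot y+\theta)-\psi(g_k\cdot y)\big].$$
We will need cells whose vectors have length $r\le1$. Replacing $\kappa$ by $\kappa r^2$ and $\theta$ by $\theta/r^2$ gives the following form of the result.

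**Lemma 2 (Biased Cell):** *Let $0<r\le1$. On each coset $b+\Lambda$ there is a function $h$, with $|h(y)|\le5\|y\|$, that has the following property for all $y$ and $\theta$. If $k$ is uniform and $s=\operatorname{sign}[r^2g_k\cdot y+\theta+v/\eta]$, then $s+h(y-sg_k)-h(y)$ has modulus at most $3$ and mean $J_{\kappa r^2}(b)+R$, where*
$$\theta R\ge0,\qquad |R|\le\min\{3\kappa|\theta|,6\}. \tag{11}$$

## IV. STEADY-STATE ANALYSIS

We now attach about $M/2$ cells to one shared coefficient.

### A. Constructing the Regressors

Fix $\gamma>0$, take $M$ large, and set
$$N=\Big\lfloor\frac{M-1}2\Big\rfloor,\qquad \delta=\frac1{6\lceil\gamma M/6\rceil},\qquad r=\sqrt{1-\delta^2},\qquad p=\frac2{Mr^2}.$$
Split $W$ into a scalar $X$, planar blocks $Y_1,\dots,Y_N$, and one spare coordinate if $M$ is even. Let $e_X$ be the unit vector along $X$, and let $g_k^{(j)}$ be a copy of $g_k$ in block $j$. Choose
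$$a=\begin{cases}\delta e_X+rg_k^{(j)}&\text{with probability }p/3\text{ for each }j,k,\\ e_X&\text{with probability }p_X=1/M-Np\delta^2.\end{cases} \tag{12}$$
If there is a spare coordinate, choose its unit vector with probability $1/M$.

All these vectors have unit norm. The cross terms in their covariance cancel because $\sum_kg_k=0$, and $Eaa^T=I/M$. Taking traces confirms that the probabilities add up to one.

The vectors generate a discrete group $\Gamma$, and (3) is irreducible on each coset of $\Gamma$. The three vectors of a cell add up to $3\delta e_X$. Hence there is a loop of odd length $1/\delta+1$, as well as loops of length two. By Fact 1, $E\|W_i\|^2$ converges to the stationary second moment on the coset, which we call $Z$. All stationary moments are finite.

Write $Y_j=ry_j$, with $y_j$ initially equal to $b_j$, and define
$$\bar J=\frac1N\sum_jJ_\kappa(b_j),\qquad \bar J_r=\frac1N\sum_jJ_{\kappa r^2}(b_j).$$
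By joint continuity and periodicity, $\bar J_r-\bar J\to0$ as $M\to\infty$, uniformly in the $b_j$.

### B. Excess Mean-Square Error

Let $h_j$ be the function of Lemma 2 for $b_j+\Lambda$, and put
$$\hat X=X-\delta\sum_jh_j(y_j).$$
Every cell sees the bias $\theta=\delta X$. Lemma 2 therefore gives the exact relation
$$F(W):=M\,E[\Delta\hat X\mid W]=-A(\bar J_r+\bar R)-B\psi(X). \tag{13}$$
Here $A=\delta pNM\to1/\gamma$ and $B=Mp_X\to1$, while $\bar R$ satisfies (11) with $\theta=\delta X$. In the two cases below, expectations are stationary.

*1) Case of a Large Current:* Suppose that $|\bar J|\ge3\gamma$. Since $EF=0$, we have, for large $M$,
$$3\kappa\delta\,E|X|\ge|E\bar R|\ge|\bar J_r|-B/A\ge\gamma.$$
As $\delta\le1/(\gamma M)$, this gives $E|X|\ge\gamma^2M/(3\kappa)$.

*2) Case of a Small Current:* Suppose that $|\bar J|\le\gamma/2$. For large $M$, we have $A|\bar J_r|\le0.6$, and $B|\psi(X)|\ge0.8$ outside a fixed interval. Since $X\bar R\ge0$, (13) implies
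$$|F|\le C,\qquad X^3F\le-|X|^3/5+C.$$
Moreover, $|\Delta\hat X|\le1$ and $E[(\Delta\hat X)^2\mid W]\le9\delta^2+1/M\le2/M$. Let $U=|\hat X-X|$. Stationarity of $\hat X^4$ gives
$$0\le4E[\hat X^3F]+CE(1+\hat X^2)\le-\tfrac45E|X|^3+CE(1+X^2+UX^2+U^3).$$
Since $U\le(C/N)\sum_j\|Y_j\|$, Young's and Jensen's inequalities yield
$$E|X|^3\le C\big(1+\max_jE\|Y_j\|^3\big). \tag{14}$$

Next, consider a step in block $j$. By (4),
$$(rg_k\cdot Y_j)\,\psi(rg_k\cdot Y_j+\theta)\ge r|g_k\cdot Y_j|-1/\kappa-2|\theta|.$$
The average of $|g_k\cdot Y_j|$ over $k$ is at least $\|Y_j\|/2$. Hence the increment of $\|Y_j\|^2$ at such a step has mean at most $K+4|\theta|-r\|Y_j\|$. Its square is at most $2+8\|Y_j\|^2$. Stationarity of $\|Y_j\|^4$ now gives
$$2rE\|Y_j\|^3\le2+E\big[(2K+8+8|\theta|)\|Y_j\|^2\big],$$
and therefore
$$E\|Y_j\|^3\le C(1+\delta^3E|X|^3). \tag{15}$$

Since $\delta\to0$, (14) and (15) bound all these third moments by a constant. The marginal law of the spare coordinate is stationary for a one-tap filter, so its second moment is bounded by Section II-B. Thus $Z\le CM$. The two cases are summarized as follows.

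**Lemma 3 (Two Regimes):** *For fixed $\gamma>0$ and all large $M$, the regressors (12) satisfy, uniformly over the initial vectors,*
$$Z\ge\Big(\frac{\gamma^2M}{3\kappa}\Big)^2\quad\text{if }|\bar J|\ge3\gamma,\qquad\quad Z\le CM\quad\text{if }|\bar J|\le\gamma/2.$$

Choose $\gamma=|J(b^*)|/3$, and start $X$ and the spare coordinate at zero. The choice $b_j=b^*$ falls under the first case. The choice $b_j=(-1)^jb^*$ falls under the second, because $J$ is odd. The two initial vectors have the same norm, which is less than $\sqrt M$. This proves our first main result.

**Theorem 2 (Steady-State Performance):** *Assume AN and AS. For every large $M$, there are a finitely supported regressor law satisfying AW and two plants of equal norm, at most $\eta$, whose steady-state EMSEs exist and satisfy, respectively,*
$$\lim_{i\to\infty}\zeta(i)\ge\frac{\sigma_v^2J(b^*)^4}{729}\,M\qquad\text{and}\qquad\lim_{i\to\infty}\zeta(i)\le C.$$
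*By Theorem 1, the worst-case steady-state EMSE under AW and $\|w^o\|\le\eta$ is therefore $\Theta(M)$.*

*Remarks:*

1) The model (2) assigns the same learning curve to both plants. Its error for the first plant grows with the filter length.

2) Large regressor entries are not the cause. A common orthogonal change of coordinates preserves AW and the learning curve. Each vector in (12) has at most three nonzero entries. After a discrete cosine transform, all entries of $u_i$ are therefore bounded by $\sqrt6$.

### C. Testing the Gaussianity of $e_a(i)$

Assumption AG is supported in [1] by central limit arguments and by histograms. We now show that closeness in distribution does not rescue the EMSE formula.

Fix $0<\varepsilon<1$, and split the coordinates into blocks of sizes $m=\lfloor\varepsilon M/2\rfloor$ and $k=M-m$. With probability $m/M$, draw $a$ from the normalized example of Theorem 2 in the first block. Otherwise, draw it uniformly from the unit sphere of the second block. Condition AW holds.

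Start the first block as for the first plant of Theorem 2, and start the second at zero. The first block runs the earlier chain with idle steps inserted, so $\liminf_i\zeta(i)\ge cm^2/M\ge c'M$.

Let $x_i$ be the squared norm of the second block divided by $k$. Let $\xi_k$ be $\sqrt k$ times one coordinate of a uniform unit vector in $\mathbb R^k$, and set
$$H_k(x)=E\big[\sqrt x\,\xi_k\,\psi(\sqrt x\,\xi_k)\big].$$
These increasing functions converge locally uniformly to $H(x)=\sqrt{2/\pi}\,x/\sqrt{x+\kappa^{-2}}$. The equation $H(x)=1/2$ has the unique solution $x^*=\zeta_G/\eta^2$.

At a step in the second block, the increment of $kx_i$ has mean $1-2H_k(x_i)$ and second moment at most $2+8x_i$. Hence
$$E[\Delta(x_i-x^*)^2\mid x_i]\le-\frac2Mf_k(x_i),\qquad f_k(x)=(x-x^*)(2H_k(x)-1)-\frac{1+4x}k.$$
Summing shows that the upper limit of the time averages of $Ef_k(x_i)$ is at most zero.

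By monotonicity and convergence of $H_k$, for each $t>0$,
$$\liminf_{k\to\infty}\ \inf_{|x-x^*|\ge t}f_k(x)>0,\qquad \liminf_{k\to\infty}\ \inf_{x\ge0}f_k(x)\ge0.$$
The long-run time average of $\Pr(|x_i-x^*|\ge t)$ therefore tends to zero as $M\to\infty$.

The second block is selected with probability at least $1-\varepsilon/2$. In that case, $e_a(i)$ is distributed as $\eta\sqrt{x_i}\,\xi_k$, with $\xi_k$ independent of $x_i$. Since $\xi_k$ converges to a standard Gaussian, whose distribution function we denote by $\Phi$, we obtain the following.

**Corollary 1 (Nearly Gaussian Error):** *Assume AN and AS, and fix $0<\varepsilon<1$. For every large $M$, there are a law satisfying AW and a plant with $\|w^o\|\le\eta$ such that $\liminf_i\zeta(i)\ge cM$, although*
$$\limsup_{T\to\infty}\ \sup_t\Big|\frac1T\sum_{i<T}\Pr(e_a(i)\le t)-\Phi\big(t/\sqrt{\zeta_G}\big)\Big|\le\varepsilon.$$

## V. ORDER OF STATE-SPACE MODELS

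Theorem 2 leaves open the possibility of repairing (2) with a few more states, such as $\bar J$. To address this, consider any model
$$\mathcal W_0=S(w^o)\in\mathbb R^n,\qquad \mathcal W_{i+1}=\mathcal A_i(\mathcal W_i),\qquad \widehat{\mathrm{MSE}}(i)=\mathcal C_i(\mathcal W_i). \tag{16}$$
All maps may depend on the entire regressor law. We require only that $S$ be continuous, which prevents it from encoding a vector in the digits of one number. The model of [1] has this form, with quadratic $S$.

The idea is to use one more cell as a clock that slowly translates the cosets of all the others. The learning curve then samples the steady states of Section IV over a dense set of translations.

### A. Adding a Clock

Use (12) in dimension $M'=M-2$, and call these coordinates the *base*. The symbols $N,r,\Gamma,Z$ now refer to the base. The remaining plane holds the clock $Y_0$.

Let $\nu$ be a unit vector in the span of the $N$ base cells, with rationally independent coordinates in a basis of $\Lambda^N$. For small $\omega\ge0$, put
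$$r_0=\sqrt{1-\omega^2},\qquad p_0=\frac2{Mr_0^2},\qquad \chi=Mp_0\omega^2.$$
Draw $a$ as follows.

i) Choose each clock vector $r_0g_k^{(0)}+\omega\nu$ with probability $p_0/3$.

ii) Use the base law with probability $(1-\chi)M'/M$.

iii) Choose each vector of an orthonormal basis of $\nu^\perp$ in the base with probability $\chi/M$.

The vectors have unit norm. Their covariance is $I/M$ on the clock plane, and the cross terms vanish. On the base, the covariance is
$$\frac1M\big[\chi\nu\nu^T+(1-\chi)I+\chi(I-\nu\nu^T)\big]=\frac IM.$$
Thus AW holds exactly. We always start the clock at $r_0b^*$.

Let $Q$ be the transition operator for $\omega=0$. It is irreducible and aperiodic on each coset of $\Gamma\times\Lambda$. Its stationary marginals are those of the base and of a single cell. Its stationary second moment therefore lies between $Z$ and $Z+C$.

### B. Constructing the Learning Curves

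In this subsection, $M$ is fixed and constants may depend on it. Let $\omega\to0$ along a sequence, and let the initial base vectors $B_\omega$ converge to $B_*$. Fix $t>0$, and put $i_\omega=\lfloor t/\omega\rfloor$ and $c_0=2J(b^*)/M$. Under AS, $c_0\ne0$. By (7), $EV(W_i)$ is bounded uniformly in $i$ and $\omega$.

Let $\Sigma_i$ be the sum of the signs at clock steps before time $i$. The clock sees the bias $\omega\nu\cdot W_i$. By Lemma 2, the process $\Sigma_i+h(Y_{0,i}/r_0)$ has increments bounded by $3$. Their conditional means are $p_0J_{\kappa r_0^2}(b^*)+O(\omega\|W_i\|)$. Bounding the martingale part by its standard deviation gives
$$E\big|\Sigma_i-ip_0J_{\kappa r_0^2}(b^*)\big|\le3\sqrt i+C\omega i+C.$$
Hence $\omega\Sigma_{i_\omega-m}\to c_0t$ in probability for each fixed $m\ge0$.

Vectors of type iii) have total probability $O(\omega^2)$. With probability tending to one, none is drawn before $i_\omega$. On this event, the base vector at time $i\le i_\omega$ belongs to $B_\omega-\omega\Sigma_i\nu+\Gamma$. The distance from $W_{i_\omega-m}$ to the discrete coset
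$$\mathcal D=(B_*-c_0t\nu,\ b^*)+\Gamma\times\Lambda$$
therefore tends to zero in probability.

By tightness, every subsequence has a further subsequence along which the law of $W_{i_\omega-m}$ converges for every $m$, say to $\lambda_m$. Each $\lambda_m$ is supported on $\mathcal D$, and $\lambda_m(V)\le C$.

For a bounded continuous test function, the transition operators converge locally uniformly to $Q$ as $\omega\to0$. Thus $\lambda_0=\lambda_mQ^m$ for every $m$. Letting $m\to\infty$ and applying Fact 1 shows that $\lambda_0$ is the stationary law on $\mathcal D$. The bound on $EV$ also gives convergence of second moments.

**Lemma 4 (Slow Learning Curve):** *In the above setting, $E\|W_{i_\omega}\|^2$ converges to the stationary second moment of $Q$ on $\mathcal D$.*

### C. Separating the Plants

Regard $J$ as a function on the torus $\mathbb R^2/\Lambda$, equipped with its uniform probability measure. It has zero mean and, under AS, is not identically zero. Define
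$$\rho(\tau)=\frac{\int J(\phi+\tau)J(\phi)\,d\phi}{\int J^2}=\frac{\sum_\xi|\hat J(\xi)|^2\cos(\xi\cdot\tau)}{\sum_\xi|\hat J(\xi)|^2}.$$
By rotation invariance, $\hat J$ is nonzero at two linearly independent frequencies. It follows that $|\rho(\tau)|<1$ for all small $\tau\ne0$. We can therefore fix $0<\ell\le1$ and $\beta>0$, depending only on $\kappa$, such that
$$\tfrac12\big(1-\rho(\tau)^2\big)\int J^2\ge\beta\qquad\text{whenever }\|\tau\|_\infty=\ell. \tag{17}$$
Given $0<\varepsilon<1$, set $n=\lfloor(1-\varepsilon)M\rfloor$ and use $\gamma=\beta\varepsilon/8$ in the base. Take $M$ large.

*1) A Sphere of Plants:* Let $T$ be a $2N\times(n+1)$ Vandermonde matrix with distinct nodes. For $z\in\mathbb S^n$, the vector $Tz$ has at most $n$ zero entries. By compactness, we can rescale $T$ so that at least $2N-n\ge\varepsilon N$ entries always have modulus at least one.

Clip the entries of $Tz$ to $[-1,1]$, multiply them by $\ell/2$, and group them into pairs $b_1(z),\dots,b_N(z)$. These functions are odd and continuous. The differences
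$$\tau_j=b_j(z)-b_j(-z)$$
satisfy $\|\tau_j\|_\infty=\ell$ for at least $\varepsilon N/2$ indices.

Let $w^o(z)$ be the plant for which $W_0$ has blocks $Y_j=rb_j(z)$, clock $r_0b^*$, and all other entries zero. It depends continuously on $z$, and $\|w^o(z)\|\le\eta$.

*2) A Translation That Separates $z$ From $-z$:* Fix $z$. Draw independent points $\phi_j$ on the torus with densities
$$1+\tfrac12\big[J(\phi+\tau_j)-\rho(\tau_j)J(\phi)\big].$$
These are nonnegative and integrate to one. Direct calculation gives
$$EJ(\phi_j)=0,\qquad EJ(\phi_j+\tau_j)=\tfrac12\big(1-\rho(\tau_j)^2\big)\int J^2\ge0.$$
By (17), the second means have average at least $4\gamma$. An average of $N$ independent variables bounded by one has variance at most $1/N$. For $M$ beyond a threshold independent of $z$, Chebyshev's inequality therefore provides a choice with
$$\Big|\frac1N\sum_jJ(\phi_j)\Big|<\frac\gamma2,\qquad \frac1N\sum_jJ(\phi_j+\tau_j)>3\gamma. \tag{18}$$

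These conditions are open. By Kronecker's theorem, they hold for some $t>0$ with
$$\phi_j=b_j(-z)-c_0t\nu_j/r,$$
where $\nu_j$ is the $j$th block of $\nu$. At this slow time, the translated cosets of $z$ fall under the first case of Lemma 3, and those of $-z$ fall under the second.

By Lemma 4, the corresponding values of $\zeta(i_\omega)$ converge to limits that are at least $2cM$ and at most $C/2$, respectively. The constants come from Lemma 3 and do not depend on $z$ or $M$.

*3) One Clock Speed for All Plants:* We claim that, for some $\omega>0$, every $z$ has a time $i$ with
$$\zeta(i;w^o(z))\ge cM,\qquad \zeta(i;w^o(-z))\le C. \tag{19}$$
Otherwise, there are $\omega_l\to0$ and points $z_l$ for which (19) fails at every time. Pass to a subsequence with $z_l\to z$, and choose $t$ for this $z$ as in step 2). Lemma 4 allows convergent initial vectors, so (19) holds for $z_l$ at time $\lfloor t/\omega_l\rfloor$ when $l$ is large. This is a contradiction.

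Fix such an $\omega$. For any continuous $S$, the Borsuk–Ulam theorem gives a point $z$ with $S(w^o(z))=S(w^o(-z))$. A model with fewer than $n$ states is covered by padding its state with zeros. We have reached the second main result.

**Theorem 3 (Number of States):** *Assume AN and AS, and fix $0<\varepsilon<1$. For every large $M$, there is a finitely supported regressor law satisfying AW with the following property. For each $n\le(1-\varepsilon)M$ and each continuous map $S:\{\|w^o\|\le\eta\}\to\mathbb R^n$, there are plants $w,w'$ in this ball and a time $i$ such that*
$$S(w)=S(w'),\qquad \zeta(i;w)\ge cM,\qquad \zeta(i;w')\le C.$$
*Every model (16) of this order thus makes the same prediction for both plants. It misses one of the two MSEs by a factor of at least $\sqrt{cM/(C+\sigma_v^2)}$.*

*Remarks:*

1) The number of states is asymptotically sharp. With $n=M$, a model can store $w^o$ and output the exact MSE. One more state, used as a counter, makes it time invariant.

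2) The error factor has the sharp order. By Theorem 1, the MSE always lies between $\sigma_v^2$ and $CM$, so the constant prediction $\sigma_v^2\sqrt M$ is within a factor $O(\sqrt M)$. In the worst case, $(1-\varepsilon)M$ states improve on no states by at most a constant factor.

3) The obstruction is due to the error nonlinearity. Under AN and AW, LMS obeys the exact scalar recursion
$$\zeta(i+1)=(1-2\mu+\mu^2M)\zeta(i)+\mu^2M\sigma_v^2.$$

## VI. CONCLUDING REMARKS

For the sign algorithm under AN, AW, and AS, with $\|w^o\|\le\eta$, the worst-case steady-state EMSE is $\Theta(M)$. Predicting the entire learning curve within a factor $o(\sqrt M)$ requires $(1-o(1))M$ continuously initialized states in the worst case. These results do not contradict the theorems of [1], which assume AG. They show that a proof of those conclusions must use more about the data than length, independence, whiteness, and constant norm.

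The examples are asymptotic, use plants adapted to the regressor law, and rely on exact lattice relations. The constant in Theorem 2 is small, and we have not bounded the time in Theorem 3. It remains open whether $\mathcal K$ is empty, and whether comparable lower bounds hold for regressors generated by a tapped delay line.

## APPENDIX
## ANALYTICITY OF THE CURRENT

Consider the Banach space of complex functions on $b^*+\Lambda$ with norm $\sup|f|/V$, where $V$ is the function of Section II-B for $M=2$. Displaying the dependence on $\kappa$, we have
$$P_\kappa f(y)=\frac16\sum_k\Big[(1+\psi_\kappa(g_k\cdot y))f(y-g_k)+(1-\psi_\kappa(g_k\cdot y))f(y+g_k)\Big].$$
The shifts by $\pm g_k$ are bounded operators.

In the sector $|\arg\kappa|<\pi/8$, the function $\psi_\kappa(t)=\operatorname{erf}(\kappa t/\sqrt2)$ is holomorphic in $\kappa$. Integration along a ray bounds its modulus by $2^{1/4}$, uniformly in real $t$. Cauchy's estimates then show that $P_\kappa$ and $G_\kappa$ are holomorphic in norm.

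Fix a real $\kappa_0>0$. By Fact 1, the number $1$ is a simple isolated eigenvalue of $P_{\kappa_0}$. For a small circle around $1$, the spectral projection
$$\Pi_\kappa=\frac1{2\pi\mathrm i}\oint(\lambda I-P_\kappa)^{-1}\,d\lambda$$
is holomorphic and has rank one near $\kappa_0$ [14, Ch. VII]. For real $\kappa$ in this neighborhood, it is the projection for the eigenvalue $1$, namely $f\mapsto\pi_{b^*}(f)\mathbf 1$. Hence $J_\kappa(b^*)=(\Pi_\kappa G_\kappa)(b^*)$ is real analytic at $\kappa_0$.

## REFERENCES

[1] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Processing*, vol. 51, pp. 653–663, Mar. 2003.

[2] R. Sharma, W. Sethares, and J. Bucklew, "Asymptotic analysis of stochastic gradient-based adaptive filtering algorithms with general cost functions," *IEEE Trans. Signal Processing*, vol. 44, pp. 2186–2194, Sept. 1996.

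[3] E. Masry and F. Bullo, "Convergence analysis of the sign algorithm for adaptive filtering," *IEEE Trans. Inform. Theory*, vol. 41, pp. 489–495, Mar. 1995.

[4] A. Dieuleveut, A. Durmus, and F. Bach, "Bridging the gap between constant step size stochastic gradient descent and Markov chains," *Ann. Statist.*, vol. 48, pp. 1348–1382, 2020.

[5] G. Ben Arous, R. Gheissari, and A. Jagannath, "High-dimensional limit theorems for SGD: Effective dynamics and critical scaling," in *Proc. NeurIPS*, 2022.

[6] R. Gheissari and A. Jagannath, "Universality of high-dimensional scaling limits of stochastic gradient descent," arXiv:2512.13634, 2025.

[7] A. Gersho, "Adaptive filtering with binary reinforcement," *IEEE Trans. Inform. Theory*, vol. IT-30, pp. 191–199, Mar. 1984.

[8] E. Eweda, "Convergence analysis of the sign algorithm without the independence and Gaussian assumptions," *IEEE Trans. Signal Processing*, vol. 48, pp. 2535–2544, Sept. 2000.

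[9] J. Aru, B. Narayanan, A. Scott, and R. Venkatesan, "Balancing sums of random vectors," *Discrete Analysis*, 2018, arXiv:1610.05221.

[10] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, pp. 57–265, 2002.

[11] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge, U.K.: Cambridge Univ. Press, 2009.

[12] T. M. Liggett, *Interacting Particle Systems*. New York: Springer, 1985.

[13] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Berlin, Germany: Springer, 1976.
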